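\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Rx}{\mathcal{R}}
\newcommand{\far}{\operatorname{far}}
\newcommand{\Ent}{\operatorname{Ent}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{The Optimal Exponent of Average Consensus under Impulsive Noise with Arbitrary Dependence Across Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fastest exponential rate at which a sensor network can agree on the exact average of its measurements is determined. Transmissions are peak-limited broadcasts. The additive noise is independent over time and has the same law on every link, but it may be arbitrarily dependent across links and need not have any moments. On every connected graph, the best rate that can be guaranteed is $C/(1+\tau)$, where $C$ is the capacity of one link and $\tau\in[0,1)$ is the value of a linear program over vertex separators. One algorithm, which knows the graph but not the noise law, attains this rate almost surely. If the noise has finite Fisher information $J$, the rate is at most $\rho J/[2(1+\tau)]$, with asymptotic equality as the peak power $\rho$ tends to zero. For independent links, with finite Fisher information and a finite logarithmic moment, $C/(1+\tau)$ is optimal up to an additive constant that does not depend on $\rho$. The same argument gives, to leading order, the exact numbers of bits that the nodes must broadcast for consensus over error-free links.
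\end{abstract}

\section{Introduction}\label{sec:intro}
In distributed average consensus, each sensor holds one measurement, talks only to its neighbours, and must learn the mean of all the measurements. On a wireless medium, one transmission reaches all the neighbours of a node, its peak power is limited, and it is received in noise. When the noise is caused by interference, it can be heavy-tailed and correlated between nearby receivers \cite{Ganti}.

Linear iterations such as those of \cite{KarMoura} are analysed for noise of finite variance. Dasarathan, Tepedelenlio\u{g}lu, Banavar and Spanias \cite{DTBS} removed this requirement by using nonlinearities at the transmitter and the receiver. Their robust consensus (RC) algorithm approaches a random limit, whose mean is the desired average, at speed $t^{-1/2}$. Its optimized asymptotic covariance is a product of a graph factor, governed by the algebraic connectivity $\lambda_2$, and a noise factor that is bounded in terms of the Fisher information. Related nonlinear recursions have since been developed for distributed estimation \cite{Jakovetic,Vukovic}. These results describe particular recursions. They leave open how fast the best algorithm is, and whether its speed also separates into a graph factor and a noise factor.

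Convergence to the exact average is possible over noisy links \cite{Noorshams}, and it can be exponentially fast over error-free digital links \cite{LiFu}. The known limits for general algorithms rest on cut-set arguments and their refinements, mostly for point-to-point links \cite{Ayaso,SuElGamal,XuRaginsky}, and do not match the known algorithms on general graphs. This remains so even for sums over error-free point-to-point links, where Zhou and Sun \cite{ZhouSun} recently gave a cut-set upper bound and a linear programming lower bound on the rate. A sharp high-power exponent is obtained in \cite{LiSun} for a different problem, in which every node recovers a whole state vector from superposed signals in Gaussian noise.

In this paper, we find the optimal exponent of consensus for broadcast links on every connected graph, when the noise is independent over time and has a given law on each link, but its dependence across links is unrestricted. The exponent is
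\begin{equation}\label{eq:main}
R^{\star}=\frac{C}{1+\tau(\G)} .
\end{equation}
Here $C$ is the capacity of one peak-limited link, and $\tau(\G)$, defined in \eqref{eq:tau}, depends only on the graph. A product law therefore does hold for the best algorithm. At low power its noise factor is $\rho J/2$, whenever the Fisher information $J$ is finite. Its graph factor is determined by vertex separators rather than by $\lambda_2$. This factor is $2/3$ on a line with at least four nodes, and $\frac{d}{d+1}\cdot\frac{N}{N-1}$ on any $d$-regular, $d$-connected graph with $N$ nodes. The cut-set argument gives only $R^\star\le C$, which turns out to be loose unless some node is adjacent to all the others.

Under the independent noise assumed in \cite{DTBS}, with finite Fisher information and a finite logarithmic moment, we show that \eqref{eq:main} is optimal up to an additive constant depending only on the noise law and the largest degree. This gives the exact high-power slope on every graph. We do not determine the exponent for independent noise at a fixed power. All the results concern a fixed, known graph and a growing number of iterations, and the algorithm uses long block codes.

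The main new step is the converse. It extracts from an arbitrary algorithm a probability vector that records which nodes first disclose the sum. It then shows that, up to an allowance given by this vector, a separator must pay separately for disclosing its own data and for delivering the sum. The converse starts from the rectangle property of communication complexity, which was used for single-hop function computation in \cite{MaIshwar}. The algorithm combines known ingredients: summation along trees with several roots, as in \cite{ZhouSun}, and coded data exchange, as in \cite{Courtade}.

Section \ref{sec:graph} defines the graph parameter, and Section \ref{sec:model} describes the model. Section \ref{sec:main} presents the algorithm, the converse, and the role of the Fisher information. Common topologies are evaluated in Section \ref{sec:examples}, and Section \ref{sec:conclusions} concludes.

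\subsection*{Notations and Conventions}
Entropy $H$, mutual information $I$ and capacities are measured in nats. For a vector $b$ indexed by the nodes and a set $U$ of nodes, $b(U):=\sum_{j\in U}b_j$, and $b_U$ is the subvector indexed by $U$. The distance between two matrices is the largest absolute difference of corresponding entries. We abbreviate almost surely to a.s.

\section{Vertex Separators and the Relaying Overhead}\label{sec:graph}
Let $\G$ be a connected undirected graph on $\V=\{1,\ldots,N\}$, $N\ge2$, with largest degree $d_{\max}$. A \emph{cut} is a nonempty proper subset $U$ of $\V$. Its \emph{boundary} $\partial U$ consists of the nodes outside $U$ that have a neighbour in $U$, and is never empty. Its \emph{far side} is
\[
\far(U):=\V\setminus(U\cup\partial U).
\]
If $\far(U)$ is nonempty, then deleting $\partial U$ disconnects the graph. We define the \emph{relaying overhead} of $\G$ by
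\begin{equation}\label{eq:tau}
\tau=\tau(\G):=\min_{\mu}\;\max_{U}\;\frac{\mu(\far(U))}{|\partial U|},
\end{equation}
where $\mu$ ranges over the probability vectors on $\V$ and $U$ ranges over the cuts. This is a linear program. The uniform $\mu$ shows that $0\le\tau<1$.

In our algorithm, $\mu_j$ is the fraction of the digits of the sum that are first assembled at node $j$. The digits assembled on the far side of $U$ are an extra load, which the nodes of $\partial U$ share.

\section{Sensing and Channel Model}\label{sec:model}
\subsection{Sensing Model}
Node $i$ holds a measurement $x_i\in\R$. We write $\x=(x_1,\ldots,x_N)$ and $\bar x=N^{-1}\sum_i x_i$. The convergence result will hold for every $\x$, and the converse for Lebesgue-almost every $\x$. Both therefore apply when $x_i=\theta+\eta_i$ and the sensing errors $\eta_i$ have a joint density.

\subsection{Channel Model}
At iteration $t=1,2,\ldots$, node $j$ broadcasts one real number $h_j(t)$, and each neighbour $i$ of $j$ receives
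\begin{equation}\label{eq:channel}
y_{ij}(t)=h_j(t)+n_{ij}(t).
\end{equation}
An \emph{algorithm} specifies $h_j(t)$ as a measurable function of $x_j$, of the samples that node $j$ received before iteration $t$, and of a random seed. The seed may be shared, and is independent of the measurements and the noise. The estimate $x_j(t)$ is a function of the same quantities and of the samples received at iteration $t$. These functions may depend on the graph, the node and the time. We make the following assumptions.

\noindent\textbf{(A1) Graph:} $\G$ is undirected and connected.\\
\textbf{(A2) Peak Power:} $h_j^2(t)\le\rho$ for all $j$ and $t$, where $\rho>0$.\\
\textbf{(A3) Noise:} The arrays $\{n_{ij}(t)\}_{i,j}$, $t\ge1$, are independent of each other and of the measurements. Every $n_{ij}(t)$ has the same law $P$.

The RC algorithm with a bounded transmit function belongs to this class. Nothing is assumed about the moments or the symmetry of $P$, or about the joint law within one array. Two special cases of \textbf{(A3)} will be used.

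\noindent\textbf{Common noise:} $n_{ij}(t)=n_j(t)$, where the $n_j(t)$ are independent. An impulse that strikes a broadcast affects all of its receivers equally.\\
\textbf{Independent noise:} All the $n_{ij}(t)$ are independent, as in \cite{DTBS}.

The speed of a run is measured by its exponent
\begin{equation}\label{eq:exponent}
\Rx:=\liminf_{t\to\infty}\;-\frac1t\ln\max_i|x_i(t)-\bar x| .
\end{equation}
Given $\G$, $P$ and $\rho$, let $R^\star$ be the supremum of the numbers $R$ for which some algorithm has $\Rx\ge R$ a.s., for every $\x$ and every noise satisfying \textbf{(A3)}. Define $R^\star_{\rm ind}$ in the same way for independent noise only. Finally, for independent $n_1,\ldots,n_d$ with law $P$, put
\[
C_d:=\sup I(X;X+n_1,\ldots,X+n_d),\qquad C:=C_1,
\]
where the supremum is over $X$ independent of the noise with $X^2\le\rho$. These capacities may be infinite.

\section{Optimal Consensus with Impulsive Communication Noise}\label{sec:main}
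We first construct an algorithm with exponent $C/(1+\tau)$. We then prove the matching converse and relate both to the Fisher information.

\subsection{Two Results from Coding Theory}
The first result is the linear multicast theorem \cite{LiYeungCai}, with the field size of \cite{Jaggi}.

\begin{thm}\label{thm:multicast}
Consider a finite acyclic directed multigraph with one source and $N$ sinks, in which each edge carries one symbol of a finite field with more than $N$ elements. Suppose that every edge cut between the source and a sink has at least $m$ edges. Then there is a linear network code that delivers $m$ source symbols to all the sinks without error.
\end{thm}

The second is the coding theorem for compound channels \cite{BBT}, \cite[Ch.~10]{CK}.

\begin{thm}\label{thm:compound}
Let $\mathcal W$ be a set of memoryless channels with the same finite alphabets, and let $0<c<\max_Q\inf_{W\in\mathcal W}I(Q,W)$, where $I(Q,W)$ is the mutual information across $W$ under the input law $Q$. Then there is $\gamma>0$ such that, for every large $n$, some code of length $n$ with at least $e^{cn}$ codewords has maximal error probability at most $e^{-\gamma n}$ on every channel in $\mathcal W$.
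\end{thm}

\subsection{Summation over Error-Free Links}
We begin with a preparatory lemma on the number of bits needed to add integers.

\begin{lem}\label{lem:digital}
Let $\mu$ be a probability vector, and let $b\in\R^N$ satisfy
\begin{equation}\label{eq:region}
b(\partial U)\ge|\partial U|+\mu(\far(U))\quad\text{for every cut }U.
\end{equation}
For each $\varepsilon>0$ there is an integer $L$ with the following property. For all large $n$, if every node holds a nonnegative $n$-bit integer, then all the nodes can learn the sum in $L$ steps of error-free local broadcasts. The message lengths are fixed in advance, and node $j$ broadcasts at most $(b_j+\varepsilon)n$ bits in total.
\end{lem}

\begin{IEEEproof}
The cut $\V\setminus\{j\}$ gives $b_j\ge1$. Put $r_j:=b_j-1+\mu_j\ge0$. Then \eqref{eq:region} reads
\begin{equation}\label{eq:r}
r(\partial U)\ge\mu(\V\setminus U).
\end{equation}

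\emph{Gathering.} Divide the $n$ digit positions into $N$ consecutive segments of lengths $n_k\le\mu_kn+1$. For each $k$, fix a spanning tree rooted at node $k$. Starting from the leaves, every node $j\ne k$ broadcasts the sum of segment $k$ over its subtree. This takes fewer than $N$ steps and costs node $j$ at most $(1-\mu_j)n+O(1)$ bits. Node $k$ then knows the sum of segment $k$ over the whole network. Let $g:=\lceil\log_2(N+1)\rceil$. That sum fits in $m_k\le\mu_kn/g+3$ symbols of the field with $2^g$ elements.

\emph{Spreading.} It remains to deliver these symbols to every node, which we do by time expansion as in \cite{Courtade}. Fix a positive integer $K$ and put $a_j:=\lceil r_jn/(gK)\rceil+3N$. By \eqref{eq:r},
\begin{equation}\label{eq:a}
K\,a(\partial U)\ge m(\V\setminus U)
\end{equation}
for every cut. This also holds trivially for $U=\V$, with $\partial\V=\emptyset$.

Form an acyclic network with a source, vertices $(j,t)$ for $0\le t\le K+N$, and vertices $(j,t)'$ for $0\le t<K+N$. There are $m_j$ edges from the source to $(j,0)$, and $a_j$ edges from $(j,t)$ to $(j,t)'$. Bundles of $m(\V)$ edges go from $(j,t)$ to $(j,t+1)$, and from $(j,t)'$ to $(i,t+1)$ for every neighbour $i$ of $j$. The sinks are the vertices $(i,K+N)$.

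We claim that every edge cut between the source and a sink has at least $m(\V)$ edges. We may assume that it contains no bundle. Let $U_t$ be the set of $j$ for which $(j,t)$ is on the side of the sink. Then $U_0\supseteq U_1\supseteq\cdots\supseteq U_{K+N}\neq\emptyset$, so $U_t=U_{t+1}$ for at least $K$ values of $t$. For such a $t$ and for $j\in\partial U_t$, the vertex $(j,t)$ is on the side of the source, while $(j,t)'$ is on the side of the sink. By \eqref{eq:a}, each such $t$ contributes at least $m(\V\setminus U_t)/K\ge m(\V\setminus U_0)/K$ edges. The source contributes $m(U_0)$ further edges, which proves the claim.

Take the code provided by Theorem \ref{thm:multicast}. Exactly $m(\V)$ edges leave the source, so their contents are in one-to-one correspondence with the message. We may therefore place the segment sums on them. At step $t$, node $j$ broadcasts the $a_j$ symbols entering $(j,t)'$, and all the remaining operations are local. This costs node $j$ at most $(1+N/K)r_jn+O(1)$ bits. The segment sums determine the full sum, so the lemma follows with $K$ large and $L=K+2N$.
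\end{IEEEproof}

By \eqref{eq:tau}, the constant vector $b_j=1+\tau$ satisfies \eqref{eq:region} for a suitable $\mu$.

\subsection{The Gather-and-Spread Algorithm}
The gather-and-spread (GS) algorithm has a slow mode, which works for every noise law, and a fast mode, which is tuned from observed noise samples.

\emph{Slow mode.} A bit is sent as the pair $(\sqrt\rho,-\sqrt\rho)$ or as its negative. The pair is repeated $v$ times. The receiver takes the sign of the difference of the two samples in each pair, and decides by the sign of the sum of these signs. If $n,n'$ are independent with law $P$, then $n-n'$ is symmetric, so
\[
\E[\operatorname{sign}(2\sqrt\rho+n-n')]\ge\Pr[\,|n-n'|<2\sqrt\rho\,]=:\beta>0 .
\]
By Hoeffding's inequality, a given receiver errs with probability at most $e^{-\beta^2v/2}$.

\emph{Fast mode.} A finite set of transmit levels and a finite partition of $\R$ turn \eqref{eq:channel} into a finite channel $W_P$. A \emph{design} consists of:
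\begin{itemize}
\item finitely many levels in $[-\sqrt\rho,\sqrt\rho]$ that are rational multiples of $\sqrt\rho$, and a finite partition of $\R$ into intervals whose finite endpoints are rational;
\item a rational channel matrix $\widehat W$ on these alphabets, and a rational tolerance $\Delta>0$;
\item a rational $R>0$ such that $(1+\tau)R<\max_Q\inf_W I(Q,W)$, where $W$ ranges over the channels within distance $2\Delta$ of $\widehat W$.
\end{itemize}
A design is \emph{valid} for $P$ if $W_P$ is within $2\Delta$ of $\widehat W$, and \emph{accurate} if it is within $\Delta/2$.

\begin{lem}\label{lem:design}
(i) For every $P$ and every $R'<C/(1+\tau)$, some accurate design has $R>R'$.

(ii) For every design and all large $k$, there is a procedure of $k$ iterations that gives all the nodes the sum of their $\lfloor Rk/\ln2\rfloor$-bit integers. It fails with probability at most $k^{-3}$ under every noise satisfying \textbf{(A3)} for which the design is valid.
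\end{lem}

\begin{IEEEproof}
(i) Mutual information is lower semicontinuous under weak convergence, so $C$ is approached by inputs supported on finitely many of the permitted levels. For such an input, the mutual information is approached by quantizing the output with the permitted partitions, since these generate the Borel sets. Hence some $W_P$ has capacity above $(1+\tau)R'$. The claim follows because $I(Q,W)$ is continuous in $W$.

(ii) Choose $c>(1+\tau)R$ to which Theorem \ref{thm:compound} applies for the channels within $2\Delta$ of $\widehat W$. Choose $\varepsilon$, then $L$ from Lemma \ref{lem:digital} with $b_j=1+\tau$, and then an integer $q$, so that
\begin{equation}\label{eq:slack}
(1+L/q)(1+\tau+\varepsilon)R<c .
\end{equation}
Split each integer into $q$ pieces of $n=\lceil Rk/(q\ln2)\rceil$ bits. Run the procedure of Lemma \ref{lem:digital} on each piece, one step per time slot, starting successive pieces in successive slots. The pieces that are active in a slot are at different steps. A node therefore sends at most $(1+\tau+\varepsilon)n$ bits per slot, and it sends them as one codeword of rate $c$. By \eqref{eq:slack}, $q+L$ slots fit in $k$ iterations when $k$ is large.

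Each neighbour decodes from its own link, on which the noise is i.i.d.\ and independent of the earlier slots. There are at most $N^2(q+L)$ decodings, each with an error probability that is exponentially small in $k$. The union bound completes the proof, and requires no independence between links.
\end{IEEEproof}

Enumerate the designs by $\nu=1,2,\ldots$. Choose $k_\nu\ge\max\{\nu,R_\nu\}$ so that two properties hold for all $k\ge k_\nu$. First, Lemma \ref{lem:design}(ii) applies. Second, for every $P$, the empirical version of $W_P$ computed from $\lceil\sqrt k\rceil$ noise samples is within $\Delta_\nu/2$ of $W_P$ with probability at least $1-k^{-3}$. Hoeffding's inequality makes this possible.

The algorithm works in stages $k=1,2,\ldots$. Node 1 keeps a counter $e_k$ of the binary digits processed so far, with $e_0=0$. Write $[x]_e:=2^{-e}\lfloor2^ex\rfloor$ and $l_k:=\lfloor k^{1/6}\rfloor$. Stage $k$ uses the slow mode with $v=\lceil k^{1/4}\rceil$ and proceeds as follows.
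\begin{enumerate}
\item All the nodes transmit zero for $\lceil\sqrt k\rceil$ iterations, and node 1 records the noise on one of its links. It accepts each design with $k_\nu\le k$ whose empirical matrix is within $\Delta_\nu$ of $\widehat W_\nu$. It selects the first accepted design with the largest $R_\nu$, and sets $e_k=e_{k-1}+\lfloor R_\nu k/\ln2\rfloor$. If none is accepted, then $e_k=e_{k-1}$.
\item Node 1 floods its selection and the numbers $e_{l_k},e_{k-1},e_k$ in the slow mode.
\item In the slow mode, the nodes compute $A_k:=\sum_j[x_j]_{e_{l_k}}$ along a spanning tree and flood the result. For this step, each $x_j$ is clipped to $[-k,k]$.
\item In $k$ iterations of the fast mode with the selected design, the nodes compute
\[
D_k:=\sum_j\big([x_j]_{e_k}-[x_j]_{e_{k-1}}\big).
\]
After scaling by $2^{e_k}$, the summands are integers with $e_k-e_{k-1}$ bits. If no design was selected, the nodes transmit zero and set $D_k=0$.
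\item Using its own decoded values, each node adopts the estimate
\begin{equation}\label{eq:estimate}
\frac1N\Big(A_k+\sum_{s=l_k+1}^{k}D_s\Big).
\end{equation}
\end{enumerate}
Since $R_\nu\le k$, we have $e_k\le2k^3$ and $e_{l_k}\le2\sqrt k$. Steps 2 and 3 therefore carry $O(\sqrt k)$ bits. We pad all the fields to predetermined lengths, so that stage $k$ lasts a predetermined number $k+O(k^{3/4})$ of iterations even if errors occur. A node that decodes an impossible value replaces it by a fixed admissible one.

\begin{thm}\label{thm:ach}
Let \textbf{(A1)}--\textbf{(A3)} hold. The GS algorithm depends only on $\G$ and $\rho$, and for every $\x\in\R^N$ it satisfies
\[
\Rx\ge\frac{C}{1+\tau}\quad\text{a.s.}
\]
\end{thm}

\begin{IEEEproof}
At most $k$ designs are examined in stage $k$. With probability at least $1-k^{-2}$, all their empirical matrices are within the respective $\Delta_\nu/2$ of the true ones. In that case every accepted design is valid, and every accurate design that is examined is accepted. The slow mode makes an error in stage $k$ with probability $O(\sqrt k)\exp(-\beta^2k^{1/4}/2)$. If neither of these failures occurs, step 4 fails with probability at most $k^{-3}$. These bounds hold whatever happened in earlier stages, because step 2 resends all the necessary counters.

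The bounds are summable, so by the Borel--Cantelli lemma only finitely many stages contain a failure, a.s. Since $l_k\to\infty$ and the clipping is eventually inactive, \eqref{eq:estimate} equals $N^{-1}\sum_j[x_j]_{e_k}$ at every node for all large $k$. Its error is then at most $2^{-e_k}$.

Fix $R'<C/(1+\tau)$. By Lemma \ref{lem:design}(i), the selected rate exceeds $R'$ in all late stages, so $e_k\ln2\ge(R'-o(1))k^2/2$. The estimate of stage $k$ is in use at times $t=(1+o(1))k^2/2$. Hence $\Rx\ge R'$ a.s., and the theorem follows.
\end{IEEEproof}

\subsection{A Limit on the Speed of All Algorithms}
We prove the converse in an abstract setting. Node $j$ holds $w_j\in\mathbb Z_M$, and the entries of $\w=(w_1,\ldots,w_N)$ are independent. Let $S:=\sum_jw_j \bmod M$ and $\ell:=\ln M$.

There are finitely many steps $s=1,2,\ldots$, each with a predetermined speaker $j(s)$. The speaker chooses a channel input $X_s$ as a deterministic function of $w_{j(s)}$ and of the outputs of its neighbours' earlier steps. Given $X_s$, the output $Y_s$ is drawn from a fixed channel, independently of $\w$ and of the earlier outputs $Y^{s-1}$. All the neighbours of the speaker observe $Y_s$. Let $K_j<\infty$ be the sum of the capacities of the channels used in the steps of node $j$.

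\begin{lem}\label{lem:key}
Suppose that, for some $\delta\geq0$ and every node $i$,
\begin{equation}\label{eq:hyp}
H(w_i)\ge\ell-\delta,\qquad H(S\mid w_i,\text{ outputs observed by }i)\le\delta .
\end{equation}
Then there is one probability vector $\mu$ such that, for all cuts $U$,
\begin{equation}\label{eq:key}
K(\partial U)\ge\big[\,|\partial U|+\mu(\far(U))\big]\,\ell-2(N+1)\delta .
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $Y$ be the list of all the outputs. For a set $A$ of nodes, $\sum_{s\in A}$ denotes the sum over the steps whose speaker lies in $A$.

\emph{Step 1: every node discloses its data.} Given $Y^{s-1}$, the output $Y_s$ depends on $\w$ only through $w_{j(s)}$. By induction, $w_1,\ldots,w_N$ are conditionally independent given $Y^s$, for every $s$. Applying \eqref{eq:hyp} to a node other than $j$, we get
\[
H(w_j\mid Y)=H(w_j\mid Y,w_{\V\setminus\{j\}})=H(S\mid Y,w_{\V\setminus\{j\}})\le\delta .
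\]
The quantity $I(w_j;Y_s\mid Y^{s-1})$ equals $I(\w;Y_s\mid Y^{s-1})$ if $j(s)=j$, and by conditional independence it vanishes otherwise. Therefore
\begin{equation}\label{eq:disclose}
\sum_{s\in\{j\}}I(\w;Y_s\mid Y^{s-1})=I(w_j;Y)\ge\ell-2\delta .
\end{equation}

\emph{Step 2: the vector $\mu$.} Define
\[
m_j:=\sum_{s\in\{j\}}I(S;Y_s\mid Y^{s-1}).
\]
This is the information about the sum that an observer of the whole network first obtains from node $j$. Since $m(\V)=I(S;Y)\le\ell$, there is a probability vector $\mu$ with $m_j\le\mu_j\ell$ for all $j$. As $S$ is a function of $\w$, subtracting $m_j$ from \eqref{eq:disclose} gives
\begin{equation}\label{eq:givenS}
\sum_{s\in\{j\}}I(\w;Y_s\mid S,Y^{s-1})\ge(1-\mu_j)\ell-2\delta .
\end{equation}

\emph{Step 3: what the boundary discloses beyond $S$ and $w_U$.} Fix a cut $U$. We have
\[
\sum_{s\in U\cup\partial U}I(w_U;Y_s\mid S,Y^{s-1})\le I(w_U;Y\mid S)\le|U|\,\ell .
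\]
Sum \eqref{eq:givenS} over $j\in U\cup\partial U$ and subtract this inequality. By the chain rule, the terms that remain on the left are $I(\w;Y_s\mid S,w_U,Y^{s-1})$. They vanish when $j(s)\in U$, because $X_s$ is then determined by the conditioning. Hence
\begin{equation}\label{eq:up}
\sum_{s\in\partial U}I(\w;Y_s\mid S,w_U,Y^{s-1})\ge\big[\,|\partial U|-\mu(U\cup\partial U)\big]\ell-2N\delta .
\end{equation}

\emph{Step 4: what the boundary tells $U$ about $S$.} Let $Z$ and $Z^{s-1}$ be the sublists of $Y$ and $Y^{s-1}$ whose speakers lie in $U\cup\partial U$. For any $j\notin U$ we have $H(S\mid w_U)\ge H(w_j)\ge\ell-\delta$. The list $Z$ contains every output observed in $U$, so $H(S\mid w_U,Z)\le\delta$. If $j(s)\in U$, then $X_s$ is a function of $(w_U,Z^{s-1})$, and $I(S;Y_s\mid w_U,Z^{s-1})=0$. Consequently
\begin{equation}\label{eq:down}
\sum_{s\in\partial U}I(S;Y_s\mid w_U,Z^{s-1})=I(S;Z\mid w_U)\ge\ell-2\delta .
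\end{equation}

\emph{Step 5: the two costs add.} Expand $I(\w,Y^{s-1};Y_s)$ by the chain rule, revealing first $(w_U,Z^{s-1})$, then $S$, then $Y^{s-1}$, and finally $\w$. Dropping the first and third terms gives
\[
I(S;Y_s\mid w_U,Z^{s-1})+I(\w;Y_s\mid S,w_U,Y^{s-1})\le I(\w,Y^{s-1};Y_s)\le I(X_s;Y_s).
\]
The sum of the right side over $s\in\partial U$ is at most $K(\partial U)$. Adding \eqref{eq:up} and \eqref{eq:down}, and using $1-\mu(U\cup\partial U)=\mu(\far(U))$, we obtain \eqref{eq:key}.
\end{IEEEproof}

Step 4 alone is the usual cut-set argument. The improvement comes from \eqref{eq:up}, and from the fact that the same $\mu$ serves every cut. We now pass to real measurements.

\begin{thm}\label{thm:conv}
Let \textbf{(A1)}--\textbf{(A3)} hold, and consider any algorithm, which may depend on $P$. For Lebesgue-almost every $\x$, a.s.,
\[
\Rx\le\frac{C}{1+\tau}\ \text{ under common noise},\qquad
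\Rx\le\frac{C_{d_{\max}}}{1+\tau}\ \text{ under independent noise}.
\]
In particular, together with Theorem \ref{thm:ach}, this gives $R^\star=C/(1+\tau)$.
\end{thm}

\begin{IEEEproof}
Regard the list of all the samples received from node $j$ at iteration $t$ as one channel output, and reveal it to every neighbour of $j$. In both cases these channels are memoryless and act independently for different $j$. Their capacity is at most $\bar C$, where $\bar C=C$ for common noise and $\bar C=C_{d_{\max}}$ for independent noise. We may assume $\bar C<\infty$. We treat each iteration as $N$ successive steps.

Let $\x$ be uniform on a unit cube with integer corners. By Fubini's theorem, it suffices to prove the bound a.s.\ for this random $\x$. Let $R>0$, and suppose that the event
\[
\mathcal A:=\Big\{\max_i|x_i(t)-\bar x|\le e^{-Rt}\text{ for all large }t\Big\}
\]
has positive probability. We must show that $(1+\tau)R\le\bar C$.

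Let $\mathcal F_k$ be generated by the seed, the integers $\lfloor2^kx_j\rfloor$, and all the outputs of the first $k$ iterations. These $\sigma$-fields increase, and $\mathcal A$ is measurable with respect to their limit. Fix $\varepsilon>0$. By L\'evy's zero--one law, there is a $k$ for which $\Pr[\mathcal A\mid\mathcal F_k]>1-\varepsilon$ with positive probability.

As in Step 1 above, the conditional law of $\x$ given $\mathcal F_k$ is a.s.\ a product measure. Its relative entropy with respect to the uniform law has mean $I(\x;\mathcal F_k)\le Nk(\ln2+\bar C)$, and is therefore a.s.\ finite. We can thus condition on a realization of $\mathcal F_k$ for which the $x_j$ are independent, the relative entropy is some $D<\infty$, and $\Pr[\mathcal A]>1-\varepsilon$. The algorithm is now deterministic, and the noise after iteration $k$ keeps its original law.

For every large $T$, the probability that $\max_i|x_i(T)-\bar x|>e^{-RT}$ is at most $\varepsilon$. Put $M:=\lfloor e^{RT}/(3N)\rfloor$, and write $Mx_j=w_j+u_j$ with $w_j$ an integer and $0\le u_j<1$. Each $w_j$ takes $M$ consecutive values, and we identify it with its residue modulo $M$. Given $\mathbf u=(u_1,\ldots,u_N)$, the $w_j$ are independent. By the chain rule for relative entropy, the nonnegative deficit $\sum_j[\ell-H(w_j\mid\mathbf u=u)]$ has mean at most $D$. Markov's inequality therefore provides a value $u$ for which the deficit is at most $3D$ and the above error probability is at most $3\varepsilon$. Condition on this value as well.

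Whenever $|x_i(T)-\bar x|\le e^{-RT}$, the integer nearest to $NMx_i(T)-\sum_ju_j$ is $\sum_jw_j$. By Fano's inequality, \eqref{eq:hyp} holds for iterations $k+1,\ldots,T$ with $\delta=3D+3\varepsilon\ell+\ln2$. Also $K_j\le T\bar C$. Take $\mu$ from Lemma \ref{lem:key}. By \eqref{eq:tau}, some cut has $\mu(\far(U))\ge\tau|\partial U|$. Dividing \eqref{eq:key} by $|\partial U|\ge1$ gives
\[
T\bar C\ge(1+\tau)\ell-2(N+1)\delta .
\]
Since $\ell/T\to R$, it follows that $\bar C\ge[1+\tau-6(N+1)\varepsilon]R$. Letting $\varepsilon\to0$ completes the proof.
\end{IEEEproof}

The two lemmas also settle quantized consensus over error-free broadcast links. Call $b\in\R^N$ \emph{sufficient} if, for each $n$, there is a possibly randomized protocol with the following properties. The order of the speakers and the message lengths are fixed in advance. Node $j$ broadcasts at most $(b_j+o(1))n$ bits. With probability $1-o(1)$, uniformly over $\x\in[0,1)^N$, every node learns $\bar x$ to within $2^{-n}$.

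\begin{thm}\label{thm:bits}
Under \textbf{(A1)}, a vector $b$ is sufficient if and only if \eqref{eq:region} holds for some probability vector $\mu$. In that case the protocols can be taken deterministic and free of errors.
\end{thm}

\begin{IEEEproof}
If \eqref{eq:region} holds, apply Lemma \ref{lem:digital} to the integers $\lfloor2^nx_j\rfloor$, letting $\varepsilon\to0$ slowly. Conversely, take $M=\lfloor2^n/(3N)\rfloor$ and $x_j=w_j/M$, with the $w_j$ independent and uniform on $\{0,\ldots,M-1\}$. Fix the seed at a value for which the error probability is $o(1)$. Lemma \ref{lem:key} applies with $\delta=o(\ell)$ and $K_j\le(b_j+o(1))\ell$. Divide \eqref{eq:key} by $\ell$ and pass to a subsequence along which $\mu$ converges.
\end{IEEEproof}

\subsection{The Role of the Fisher Information}
Suppose that $P$ has a density $p$, that $\sqrt p$ is locally absolutely continuous, and that the Fisher information $J:=4\int[(\sqrt p)']^2$ is finite. The expansion $C\sim\rho J/2$ is classical \cite{IK}. We include a short proof, which also supplies the nonasymptotic bounds that we need.

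\begin{thm}\label{thm:fisher}
Let \textbf{(A1)}--\textbf{(A3)} hold with $J<\infty$. Then
\begin{equation}\label{eq:fisher}
R^\star\le\frac{\rho J}{2(1+\tau)}\quad\text{for every }\rho,
\end{equation}
and the ratio of the two sides tends to one as $\rho\to0$. Suppose also that $\E\ln(1+|n|)<\infty$, so that the differential entropy $\mathcal H$ of the noise is finite. Then, for every $\rho$,
\begin{equation}\label{eq:gap}
\frac{C}{1+\tau}\le R^\star_{\rm ind}\le\frac{C+\Gamma}{1+\tau},\qquad
\Gamma:=\frac12+\ln\Big(1+\frac{e^{\mathcal H}}2\sqrt{d_{\max}J}\Big),
\end{equation}
and $R^\star_{\rm ind}=\dfrac{\ln\rho}{2(1+\tau)}+O(1)$ as $\rho\to\infty$.
\end{thm}

\begin{IEEEproof}
Write $\Ent(\zeta):=\E[\zeta\ln\zeta]-\E[\zeta]\ln\E[\zeta]$. If a random variable $\xi$ satisfies $0\le\xi_0\le\xi\le\xi_1$ for constants $\xi_0,\xi_1$, then
\begin{equation}\label{eq:ent}
\Ent(\xi^2)\le\tfrac12(\xi_1-\xi_0)^2 .
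\end{equation}
Indeed, by convexity it is enough to consider $\xi\in\{\xi_0,\xi_1\}$, with probabilities $q$ and $1-q$. The two-point logarithmic Sobolev inequality \cite{DSC} then gives \eqref{eq:ent} with the constant $q(1-q)\ln\frac{q}{1-q}/(2q-1)$. This constant is at most $\sqrt{q(1-q)}\le\frac12$.

Put $\phi(x,\mathbf y):=\prod_{i=1}^d\sqrt{p(y_i-x)}$, so that $\int(\partial_x\phi)^2d\mathbf y=dJ/4$. If $X$ lies in an interval $\mathcal I$ of length $2a$, then \eqref{eq:ent} and the Cauchy--Schwarz inequality give
\begin{align}
I(X;X+n_1,\ldots,X+n_d)&=\int\Ent\big(\phi(X,\mathbf y)^2\big)\,d\mathbf y\nonumber\\
&\le\frac12\int\Big(\int_{\mathcal I}|\partial_x\phi|\,dx\Big)^2d\mathbf y\le\frac{a^2dJ}2 .\label{eq:local}
\end{align}
In particular $C\le\rho J/2$, which proves \eqref{eq:fisher}. Next take $d=1$ and $X=\pm\sqrt\rho$ with equal probabilities. At almost every $y$ with $p(y)>0$, the ratio $\Ent(p(y-X))/\rho$ tends to $p'(y)^2/[2p(y)]$ as $\rho\to0$. Fatou's lemma gives $\liminf C/\rho\ge J/2$.

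To prove \eqref{eq:gap}, divide $[-\sqrt\rho,\sqrt\rho]$ into $\lceil\sqrt{\rho dJ}\rceil$ equal intervals. Bounding the entropy of the index of the interval that contains $X$, and applying \eqref{eq:local} within each interval, we get
\[
C_d\le\ln\big(1+\sqrt{\rho dJ}\big)+\tfrac12 .
\]
A uniform input gives $C\ge\max\{0,\ln(2\sqrt\rho)-\mathcal H\}$. Subtracting, separately for $2\sqrt\rho\le e^{\mathcal H}$ and for $2\sqrt\rho>e^{\mathcal H}$, yields $C_{d_{\max}}-C\le\Gamma$. Now \eqref{eq:gap} follows from Theorems \ref{thm:ach} and \ref{thm:conv}. The same two estimates give $C=\frac12\ln\rho+O(1)$, which proves the last claim.
\end{IEEEproof}

The Fisher information, which limits the RC recursion in \cite{DTBS}, thus limits every algorithm that must tolerate dependence across links.

\section{Examples}\label{sec:examples}
We now evaluate the graph factor for several of the topologies tabulated in \cite{DTBS}. The results are collected in Table \ref{tab:graphs}.

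\begin{lem}\label{lem:graphs}
(i) $\tau=0$ if and only if some node is adjacent to all the others.

(ii) Every $d$-regular graph has $\tau\ge(N-d-1)/(Nd)$. Equality holds if the graph is $d$-connected, that is, if it remains connected after the deletion of fewer than $d$ nodes.

(iii) A tree with $N\ge3$, in which exactly $s$ nodes are adjacent to a leaf, has $\tau=1-1/s$.

(iv) The complete bipartite graph with parts of sizes $p,q\ge2$ has $\tau=\frac{(p-1)(q-1)}{pq(p+q-2)}$.
\end{lem}

\begin{IEEEproof}
(i) A node lies on no far side exactly when it is adjacent to all the others.

(ii) Each node belongs to $\far(\{u\})$ for exactly $N-d-1$ nodes $u$. Averaging over $u$ gives the lower bound. In a $d$-connected graph, a cut with a nonempty far side has $|\partial U|\ge d$, and hence $|\far(U)|\le N-d-1$. The uniform $\mu$ therefore attains the bound.

(iii) The case $s=1$ is a star and follows from (i), so let $s\ge2$. Choose one leaf next to each of the $s$ nodes. The resulting $s$ pairs are disjoint, so one of them has mass at most $1/s$. Taking $U$ to be its leaf gives $\tau\ge1-1/s$. Conversely, let $\mu$ be uniform on the $s$ nodes. If $|\partial U|\ge2$, the ratio in \eqref{eq:tau} is at most $1/2\le1-1/s$. If $\partial U=\{v\}$, then $U$ contains a component of the tree with $v$ deleted, and so contains a leaf of the tree. Hence $\mu(U\cup\partial U)\ge1/s$.

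(iv) A cut that meets both parts has an empty far side, and among the other cuts the single nodes are the worst. By symmetry and convexity, $\mu$ may be taken uniform within each part, with total masses $\alpha$ and $1-\alpha$. It remains to minimize $\max\{\alpha(p-1),(1-\alpha)(q-1)\}/(pq)$ over $\alpha$.
\end{IEEEproof}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\caption{Optimal exponent of common graphs, relative to the link capacity}
\label{tab:graphs}
\begin{tabular}{|l|c|}
\hline
Graph & $R^\star/C=1/(1+\tau)$\\ \hline
Fully connected, or star & $1$\\ \hline
Ring & $\frac{2N}{3(N-1)}$\\ \hline
Line, $N\ge4$ & $\frac23$\\ \hline
Tree, $N\geq 3$, with $s$ nodes adjacent to a leaf & $\frac{s}{2s-1}$\\ \hline
$d$-regular and $d$-connected & $\frac{d}{d+1}\cdot\frac{N}{N-1}$\\ \hline
Complete bipartite, $p,q\ge2$ & $\big[1+\frac{(p-1)(q-1)}{pq(p+q-2)}\big]^{-1}$\\ \hline
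\end{tabular}
\end{table}

For even $d$, the ring lattice that joins each node to its $d$ nearest nodes is $d$-connected. It therefore has the largest $R^\star$ of all $d$-regular graphs of its size, although its $\lambda_2$ tends to zero as $N$ grows. An expander of the same degree and size does no better.

On a line, the optimal scheme is easy to describe. Half of the digits are summed toward each end, which costs an interior node one bit per digit. The two half-sums then travel back in opposite directions. An interior node broadcasts their exclusive-or, as in \cite{WuChouKung}, which costs a further half bit per digit. Theorem \ref{thm:bits} shows that no protocol can reduce the load of the busiest node below $3/2$.

Finally, consider Cauchy noise with scale $\gamma$, the main example of \cite{DTBS}. Here $J=1/(2\gamma^2)$ and $e^{\mathcal H}=4\pi\gamma$, so $\Gamma=\frac12+\ln(1+\pi\sqrt{2d_{\max}})$. On a line with $N\ge4$, we obtain $R^\star\sim\rho/(6\gamma^2)$ at low power. At high power, both $R^\star$ and $R^\star_{\rm ind}$ equal $\frac13\ln\rho+O(1)$, whereas the cut-set bound allows $\frac12\ln\rho$.

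\section{Conclusions}\label{sec:conclusions}
For peak-limited broadcasts, and noise that is independent over time with the same law on every link, the best consensus exponent that can be guaranteed under arbitrary dependence across links is $C/(1+\tau)$. It is attained on every connected graph without knowledge of the noise law. When the Fisher information is finite, the noise enters the low-power exponent only through it. The same linear constraints that define $\tau$ give the leading-order bit requirements of quantized consensus. For independent links, under the conditions of Theorem \ref{thm:fisher}, the exponent is determined up to the additive constant in \eqref{eq:gap}. Its exact value at a fixed power is not settled here.

\end{document}
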